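\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\def\mR{\mathbb{R}}
\def\mZ{\mathbb{Z}}
\def\mT{\mathbb{T}}
\def\cC{\mathcal{C}}
\def\fK{\mathfrak{K}}
\def\bE{\mathbf{E}}
\def\Tr{\mathop{\mathrm{Tr}}}
\def\rT{\mathrm{T}}
\def\re{\mathrm{e}}
\def\rd{\mathrm{d}}

\title{\bf Physical Realizability and Preparation Depth of Translation Invariant Gaussian States in Quantum Networks with Local Interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines which translation invariant Gaussian states with exponentially decaying correlations can be produced by local interaction in a lattice of quantum oscillators. Such a state is the steady state of a stable, physically realizable, translation invariant linear network of finite range if and only if its spectral density is a sum of Hermitian squares of rational functions without poles on the torus. We then allow arbitrary nonlinear and inhomogeneous local circuits, acting on product states without shared randomness, on a periodic lattice of side $N$. Depth $N^{o(1)}$ suffices to approximate the state in trace distance if and only if its spectral density agrees with a sum of Hermitian squares to every order at every wave vector. Otherwise, a positive power of $N$ is required. In dimensions one and two, this condition follows from the uncertainty principle. In each dimension $d\geqslant3$ it does not: for every integer $\ell\geqslant1$, there is a state with correlations of finite range whose preparation depth has the exact order $N^{d/(d+2\ell)}$. With respect to circuits of depth $N^{o(1)}$, the states under consideration therefore form one phase for $d\leqslant2$ and infinitely many for $d\geqslant3$.
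\end{abstract}

\section{Introduction}

Periodic arrays of quantum oscillators describe lattice vibrations, coupled optical cavities and quantum metamaterials. When such an array is coupled to engineered reservoirs, it can relax to a state chosen by the designer \cite{VWC}. The main restriction on the design is that each component interacts only with its neighbours.

Vladimirov and Petersen \cite{VP14} modelled these arrays by translation invariant linear quantum stochastic differential equations (QSDEs). They obtained physical realizability (PR) conditions in the sense of \cite{JNP}, and expressed the mean square cost per site through a spatial spectral density $S$. They also noted that the inequality $S\succcurlyeq0$ is a form of the uncertainty principle. Their intended application was decentralised coherent control, which was pursued in \cite{SVP}. Underlying any such design is the converse question. Is the uncertainty principle the only constraint on the short-range statistics which a local network can produce? If it is not, can nonlinear or inhomogeneous components remove the other constraints?

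Without locality, every pure Gaussian state of finitely many modes can be stabilised \cite{KY}, and realizations with special structure have been studied in \cite{MWPY}. Rational spectral densities also arise from Gaussian matrix product states \cite{SWC}. On lattices, Zhang and Barthel \cite{ZB} showed that gapped quasifree dynamics of finite range lead to rational spectral densities, and that all gapped quadratic generators are connected to each other. These results do not say which states occur. For general mixed states, the question of fast local preparation underlies the definition of phases in \cite{CP}. The familiar obstructions come from long-range or topological order and force a depth proportional to the side of the lattice; see \cite{BHV} and the recent papers \cite{W,XMCW}.

We answer both questions for translation invariant Gaussian states with exponentially decaying correlations. Theorem~\ref{th:lin} describes the steady states of stable translation invariant linear networks of finite range. The main result, Theorem~\ref{th:crit}, is a necessary and sufficient condition, in every dimension, for a state to be approximated by arbitrary local circuits of subpolynomial depth acting on product states. The condition concerns only the Taylor coefficients of $S$ at individual wave vectors. It always holds for the chains and planar lattices of \cite{VP14}, but not in higher dimensions. Theorem~\ref{th:sharp} gives the exact order of the depth for a class of states which violate it. The simplest example has three modes per site of the cubic lattice and no correlations beyond adjacent sites, diagonals included. Nevertheless, it requires depth of order $N^{3/5}$.

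Several ingredients come from other fields. Scheiderer \cite{S00,S06} established the difference between two and three dimensions for sums of squares. The leading term argument behind his negative result was applied to wavelet frames in \cite{CPSS}. We use the matrix Fej\'er--Riesz theorems of \cite{D04,DKMV} and the biquadratic form of Choi and Lam \cite{CL}. Lemma~\ref{lem:cov} is a version of the covariance decomposition for causal networks \cite{KPACG,ANDC}. The contributions of the present paper are the realizability and preparation criteria, and the matching bounds in trace distance.

Section~\ref{sec:net} specifies the networks and states. Section~\ref{sec:lin} solves the linear synthesis problem. Section~\ref{sec:prep} introduces general local preparations and finds their optimal mean square performance. Section~\ref{sec:crit} proves the criterion, and Section~\ref{sec:3d} obtains the exact exponents. Section~\ref{sec:fermi} extends the lower bound to fermions, for which it survives shared randomness.

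\section{Translation invariant networks and Gaussian states}\label{sec:net}

Each site $j$ of the periodic lattice $\Lambda_N:=(\mZ/N\mZ)^d$ carries $\nu$ oscillator modes with Hilbert space $\mathfrak h:=L^2(\mR^\nu)$. Their positions $q_j$ and momenta $p_j$ form a column $x_j$ of dimension $n=2\nu$, which satisfies the canonical commutation relations (CCRs)
$$
[x_j,x_k^\rT]=2i\delta_{jk}\Theta,\qquad
\Theta:=\begin{bmatrix}0&I_\nu\\-I_\nu&0\end{bmatrix}.
$$
The annihilation operators are $a_j:=(q_j+ip_j)/2$. For vectors of operators, $(\cdot)^\#$ is the entrywise adjoint and $(\cdot)^\dagger$ is its transpose.

We write $|\cdot|$ for the maximum norm of lattice and wave vectors and for the induced distance on $\Lambda_N$. The Euclidean and operator norms are denoted by $\|\cdot\|$, and $\|F\|_\infty:=\sup_\theta\|F(\theta)\|$. A matrix function on the torus $\mT^d:=(\mR/2\pi\mZ)^d$ is related to its coefficients by $F(\theta)=\sum_{j\in\mZ^d}\re^{-ij\cdot\theta}F_j$. It splits uniquely as $F=F'+iF''$, where $F'$ and $F''$ have real coefficients, and
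\begin{equation}\label{split}
iF''(\theta)=\tfrac12\big(F(\theta)-\overline{F(-\theta)}\big).
\end{equation}
We call $F$ \emph{rational} if it is a trigonometric polynomial divided by a scalar trigonometric polynomial with no zeros on $\mT^d$.

A translation invariant linear network of finite range is governed by the QSDEs
\begin{equation}\label{qsde}
\rd x_j=\sum_k(A_kx_{j-k}\rd t+B_k\rd w_{j-k}),\qquad
\rd w_j\rd w_k^\rT=\delta_{jk}\Omega\rd t,\qquad\Omega:=I+iJ.
\end{equation}
Here, finitely many of the real matrices $A_k$, $B_k$ are nonzero, the fields $w_j$ are in the vacuum state, and $J$ has the same block form as $\Theta$, with an arbitrary even order. The network is PR if
\begin{equation}\label{PR}
A(\theta)\Theta+\Theta A(\theta)^*+B(\theta)JB(\theta)^*=0.
\end{equation}
In this case $A=2\Theta R-\frac12BJB^*\Theta^{-1}$, where $R$ specifies the Hamiltonian \cite[Section 4]{VP22}. The network is stable if $A(\theta)$ is Hurwitz for all $\theta$. Its steady state is then Gaussian \cite{VP14,VP22}, with spectral density
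\begin{equation}\label{gram}
S(\theta)=\int_0^\infty\re^{tA(\theta)}B(\theta)\Omega B(\theta)^*\re^{tA(\theta)^*}\rd t.
\end{equation}

An $(n\times n)$-matrix function $S$ will be called \emph{admissible} if it is real analytic and
$$
S''=\Theta,\qquad S(\theta)=S(\theta)^*\succcurlyeq0,\qquad\theta\in\mT^d.
$$
These requirements express the exponential decay of correlations, the CCRs and the uncertainty principle. They provide, for every $N$, a zero-mean Gaussian state $\rho_N[S]$ with
$$
\bE(x_jx_k^\rT)=\sum_{l\in\mZ^d}S_{j-k+Nl}.
$$
Nonzero means are omitted because they can be added by on-site displacements. In what follows, $C$ and $c$ are positive constants which may change from line to line. They never depend on $N$, on the range $r$ introduced below, or on the choice of a preparation.

\section{Physically realizable spectral densities}\label{sec:lin}

Let $\cC_b$ be the set of sums of Hermitian squares $Q=VV^*$, where $V$ is a rectangular trigonometric polynomial with complex coefficients supported in a translate of $\{0,\dots,b\}^d$. The number of columns of $V$ is arbitrary. Equivalently,
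\begin{equation}\label{cone}
Q_e=\sum_{j-k=e}\Gamma_{jk},\qquad\Gamma=(\Gamma_{jk})_{j,k\in\{0,\dots,b\}^d}\succcurlyeq0.
\end{equation}
Since $\Tr\Gamma=\Tr Q_0$, the set $\cC_b$ is a closed convex semialgebraic cone, and its subsets $\{\Tr Q_0\leqslant t\}$ are compact. We will use two known results on a Hermitian matrix trigonometric polynomial $Q$.
\begin{itemize}
\item[(F1)] If $Q\succ0$ on $\mT^d$, then $Q\in\cC_b$ for some $b$ \cite{D04}.
\item[(F2)] If $d\leqslant2$ and $Q\succcurlyeq0$ on $\mT^d$, then $Q\in\cC_b$ for some $b$ \cite[Corollary 4.1]{DKMV}.
\end{itemize}
The second statement originates in \cite{D18}, and in \cite{S06} for the scalar case. No degree bounds are needed here.

Sums of Hermitian squares are related to quantum noise by the identity
\begin{equation}\label{VB}
B:=\begin{bmatrix}V'&-V''\end{bmatrix}
\quad\Longrightarrow\quad
B\Omega B^*=VV^*,\qquad BJB^*=(VV^*)''.
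\end{equation}
It follows by expanding $(V'+iV'')(V'+iV'')^*$.

\begin{thm}\label{th:lin}
An admissible $S$ is the steady-state spectral density of $\nu$ of the modes per site of a stable PR network of the form (\ref{qsde}), possibly having further modes, if and only if $S=VV^*$ for a rational matrix function $V$. The network can then be chosen with no further modes and with zero Hamiltonian. For $d\leqslant2$, every rational admissible $S$ is realizable in this way.
\end{thm}

\begin{proof}
Consider a stable network with $s$ dynamic variables per site. Let $F(\theta)$ be the matrix of multiplication by $\zeta$ modulo $\det(\zeta I-A(\theta))$ in the basis $1,\zeta,\dots,\zeta^{s-1}$, and let $v$ be the first basis vector. By the Cayley--Hamilton theorem,
$$
\re^{tA}=\sum_{k=0}^{s-1}f_k(t)A^k,\qquad f(t):=\re^{tF}v.
$$
For every $\theta$, the matrix $F$ is Hurwitz and the pair $(F,v)$ is controllable. Hence $P:=\int_0^\infty ff^*\rd t\succ0$. This matrix is the unique solution of $FP+PF^*+vv^\rT=0$, so it is rational by Cramer's rule. Multiplying by the squared modulus of its denominator and applying (F1) gives $P=UU^*$ with $U$ rational. Now (\ref{gram}) equals
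$$
K(UU^*\otimes I)K^*,\qquad
K:=\begin{bmatrix}B\sqrt\Omega&AB\sqrt\Omega&\cdots&A^{s-1}B\sqrt\Omega\end{bmatrix}.
$$
Selecting rows of $K(U\otimes I)$ proves necessity.

Conversely, let $S=VV^*$, and let $\chi$ be a denominator of $V$. After multiplying it by $\overline{\chi(-\theta)}$, we can assume that $\chi$ has real coefficients. Applying (\ref{VB}) to the polynomial $\chi V$ gives $B\Omega B^*=|\chi|^2S$ and $BJB^*=|\chi|^2\Theta$. The matrix $A:=-\frac12|\chi|^2I$ is Hurwitz, satisfies (\ref{PR}) with $R=0$, and makes (\ref{gram}) equal to $S$.

Finally, if $d\leqslant2$ and $S$ is rational with denominator $\chi$, apply (F2) to $|\chi|^2S$.
\end{proof}

The constructed network can be wired with field channels between nearest neighbours only. Write each coupling operator as a sum $\sum_kL_k$ of on-site terms along a lattice path. A field which follows the path with couplings $L_k/\sqrt2$ induces the Hamiltonian $\frac12\sum_{k>k'}\mathrm{Im}(L_k^\dagger L_{k'})$ by the series product \cite{GJ}. A second field following the reversed path cancels this Hamiltonian and supplies the other half of the dissipation. This wiring lets a field pass through a site, which the building block of \cite{VP14} does not. The necessity argument applies to the networks of \cite{VP14} without change.

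\section{Local preparation and mean square performance}\label{sec:prep}

We now drop linearity and translation invariance. A \emph{preparation of range $r\geqslant1$} consists of the following data:
\begin{itemize}
\item separable Hilbert spaces $\fK_u$ and unit vectors $\psi_u\in\fK_u$, for $u\in\Lambda_N$;
\item mutually commuting normal unital representations $\pi_j$ of the bounded operators of $\mathfrak h$ on $\bigotimes_u\fK_u$, such that $\pi_j$ acts only on the factors with $|u-j|\leqslant r$.
\end{itemize}
With $\psi:=\bigotimes_u\psi_u$, it defines a \emph{state of range $r$} by $\bE\bigotimes_jO_j=\langle\psi,\prod_j\pi_j(O_j)\psi\rangle$. Mixed local resources are included by purification, but randomness shared by the whole lattice is not. We identify lattice operators with their images under the representations.

If $Q\in\cC_{2r}$ is admissible, then $\rho_N[Q]$ has range $r$. Indeed, (\ref{VB}) gives $Q=B\Omega B^*$ with $B_k=0$ for $|k|>r$. The operators $x_j:=\sum_kB_k\xi_{j-k}$, built from independent vacuum oscillators $\xi_u$, satisfy the CCRs and have the required state. This is also the steady state of the PR network with $A=-\frac12I$ and the same $B$.

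A \emph{circuit of depth $t$} consists of $t$ layers of arbitrary quantum channels on disjoint pairs of neighbouring sites. The sites may carry auxiliary registers of any size, which start in a product state. Range and depth are equivalent up to a constant factor.

\begin{lem}\label{lem:circ}
A circuit of depth $t$ maps a state of range $r$ to a state of range $r+t$. Every state of range $r$ is obtained from a product state by a circuit of depth at most $Cr$.
\end{lem}

\begin{proof}
Dilate each channel to a unitary using a new register at one of its sites. In the Heisenberg picture, each layer enlarges supports by at most one, which gives the first assertion.

For the second, we use the swap construction of \cite{ANW}. Add a copy of $\mathfrak h$ at each site $j$, and let $U_j$ swap it with the subsystem defined by $\pi_j$. These unitaries commute, $U_j$ acts within distance $r$ of $j$, and their product transfers the state to the new copies. Cut each coordinate circle into intervals of $2r+1$ to $4r+1$ sites, using one interval if $N\leqslant2r$. The resulting boxes can be given $3^d$ colours so that boxes of one colour have disjoint $r$-neighbourhoods. The product of the $U_j$ over a box takes depth $Cr$: move the registers of its neighbourhood to one site, apply the product, and move them back. Treating the colours in turn completes the circuit.
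\end{proof}

The following decomposition was found for measurement outcomes in causal networks in \cite{KPACG,ANDC}. We need it for operators which do not commute.

\begin{lem}\label{lem:cov}
Suppose each of finitely many operators $\xi_s$ acts on the factors indexed by a set $U_s$ and has $\psi$ in its domain. Then the matrix with entries $\langle\xi_s\psi,\xi_{s'}\psi\rangle-\overline{\bE\xi_s}\,\bE\xi_{s'}$ is a sum, over $u\in\Lambda_N$, of positive semi-definite matrices supported on the index sets $\{s:u\in U_s\}$.
\end{lem}

\begin{proof}
Number the sites $u_1,\dots,u_{N^d}$. Let $\Pi_k$ project onto $\psi_{u_i}$ in every factor with $i>k$. The differences $\Pi_k-\Pi_{k-1}$ are orthogonal projections with sum $I-|\psi\rangle\langle\psi|$. Moreover, $(\Pi_k-\Pi_{k-1})\xi_s\psi=0$ if $u_k\notin U_s$. The required matrices are the Gram matrices of the vectors $(\Pi_k-\Pi_{k-1})\xi_s\psi$.
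\end{proof}

In particular, consider a state of range $r$ with $N>4r$. Let $y_j$ be vectors of self-adjoint on-site operators with finite second moments and means $\mu_j$. Each summand in Lemma~\ref{lem:cov} is supported on a cube of $(2r+1)^d$ sites. Therefore, by (\ref{cone}),
\begin{equation}\label{avg}
Q_e:=N^{-d}\sum_j\big(\bE(y_{j+e}y_j^\rT)-\mu_{j+e}\mu_j^\rT\big),\quad|e|\leqslant2r,
\qquad\text{defines }Q\in\cC_{2r}.
\end{equation}
It follows that nonlinear preparations cannot improve the cost of \cite{VP14}.

\begin{thm}\label{th:cost}
Let $\Sigma\succcurlyeq0$ be a trigonometric polynomial with real coefficients which vanish for $|e|>b$, and let $N>\max(4r,2r+b)$. The infimum of $N^{-d}\sum_{j,e}\bE(x_{j+e}^\rT\Sigma_ex_j)$ over all states of range $r$ with finite second moments equals the value of the semidefinite program
$$
\inf\Big\{(2\pi)^{-d}\int_{\mT^d}\Tr(\Sigma Q)\rd\theta:\ Q\in\cC_{2r},\ Q''=\Theta\Big\}.
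$$
It is unchanged if the states are also required to be steady states of stable PR networks (\ref{qsde}).
\end{thm}

\begin{proof}
With $y_j=x_j$, the function $Q$ in (\ref{avg}) is admissible. The cost is the above integral plus a nonnegative contribution of the means. Conversely, for every admissible $Q\in\cC_{2r}$, the state $\rho_N[Q]$ has range $r$, is a steady state of such a network, and has this integral as its cost.
\end{proof}

\section{A criterion for fast local preparation}\label{sec:crit}

Fix an admissible $S$ and put $\rho_N:=\rho_N[S]$. The least preparation error at range $r$ is
$$
\Delta_N(r):=\inf\{D(\rho,\rho_N):\ \rho\text{ has range }r\},\qquad D(\rho,\rho'):=\tfrac12\|\rho-\rho'\|_1.
$$
We say that $S$ is \emph{locally factorable} if, for every $\theta_0\in\mT^d$ and every integer $m\geqslant1$, there is a rectangular complex matrix polynomial $V$ such that
\begin{equation}\label{LF}
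S(\theta_0+\omega)=V(\omega)V(\omega)^*+O(|\omega|^{m+1}),\qquad\omega\to0\text{ in }\mR^d.
\end{equation}
Expanding $V$ in powers of $\sin\omega_1,\dots,\sin\omega_d$ and truncating at order $m$ turns it into a trigonometric polynomial. Hence (\ref{LF}) is equivalent to
\begin{equation}\label{LF2}
T^m_{\theta_0}Q=T^m_{\theta_0}S\quad\text{for some }Q\in\cC_{2m},
\end{equation}
where $T^m_{\theta_0}$ lists the derivatives of orders $0,\dots,m$ at $\theta_0$.

We will need two estimates for $D$. Suppose a bounded observable has means $\mu\ne\mu'$ and variances $v,v'$ in the states $\rho,\rho'$. Comparing its measured value with $(\mu+\mu')/2$ and using the Chebyshev inequality gives
\begin{equation}\label{cheb}
1-D(\rho,\rho')\leqslant\frac{4(v+v')}{(\mu-\mu')^2}.
\end{equation}
Next, if $Q$ is admissible and $\|Q\|_\infty,\|S\|_\infty\leqslant K$, then
\begin{equation}\label{cont}
D(\rho_N[Q],\rho_N[S])\leqslant C\big(KN^d\|Q-S\|_\infty\big)^{1/2}.
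\end{equation}
To see this, put $\varepsilon:=\|Q-S\|_\infty$. The state $\rho_N[S+\varepsilon I]$ is obtained from either of the two states by a Gaussian random displacement $z$ with mean square length at most $2\varepsilon nN^d$. The generator $H$ of the displacement by $z$ is linear in the variables and satisfies $\bE H^2\leqslant K\|z\|^2/4$. Since $D(\rho,\re^{iH}\rho\re^{-iH})\leqslant(\bE H^2)^{1/2}$, convexity and the triangle inequality give (\ref{cont}).

\begin{thm}\label{th:crit}
Let $S$ be admissible, in any dimension $d$.
\begin{itemize}
\item[(a)] If $S$ is locally factorable, then for every $M$ there is a constant $C_M$ with the following property. For each $r\geqslant1$ there is an admissible $S^{(r)}\in\cC_{2r}$ such that, for all $N$,
$$
\|S^{(r)}-S\|_\infty\leqslant C_Mr^{-M},\qquad
\Delta_N(r)\leqslant D(\rho_N[S^{(r)}],\rho_N)\leqslant C_MN^{d/2}r^{-M/2}.
$$
\item[(b)] If $S$ is not locally factorable, then $\Delta_N(\lfloor N^\gamma\rfloor)\to1$ as $N\to\infty$ for some $\gamma>0$.
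\end{itemize}
In particular, $\Delta_N(r_N)\to0$ for some sequence $r_N=N^{o(1)}$ if and only if $S$ is locally factorable.
\end{thm}

\begin{proof}
(a) The factors in (\ref{LF2}) need not stay bounded as $\theta_0$ varies, so we first make the approximation uniform. We use the following properties of globally subanalytic sets and functions \cite{DM}. This class contains the restrictions of analytic functions to compact cubes and is closed under first-order definitions. The domain of a function in the class splits into finitely many cells, on each of which the function is continuous. The frontier $\overline Y\setminus Y$ of a nonempty set $Y$ has smaller dimension than $Y$, and closure preserves dimension. A finite function of $t>0$ is bounded by a power of $1/t$ near zero.

\emph{Claim.} Let $Z\subset[-\pi,\pi]^d$ be compact and subanalytic, and let $m\geqslant1$. There are $b$ and $C$ such that, for all $\theta_0\in Z$ and $\delta>0$, some $Q\in\cC_b$ satisfies
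\begin{equation}\label{unif}
\sup_{|\theta-\theta_0|\leqslant\delta}\|Q(\theta)-S(\theta)\|\leqslant C\delta^m,\qquad\|Q\|_\infty\leqslant C/\delta.
\end{equation}

We prove this for all $m$ by induction on $\dim Z$, starting from the empty set. For $\delta\geqslant1$ take $Q=0$, and so let $\delta<1$. Denote by $F(\theta_0)$ the minimum of $\Tr Q_0$ over the solutions of (\ref{LF2}). This function is finite and globally subanalytic. Split $Z$ into cells on which $F$ is continuous, and let $Z_1\subset Z$ be the closure of the union of their frontiers. Then $\dim Z_1<\dim Z$. Each point of $Z\setminus Z_1$ lies in the closure of only one cell, so that $F$ is continuous on $Z\setminus Z_1$. Its supremum over the compact set $\{\theta_0\in Z:\mathrm{dist}(\theta_0,Z_1)\geqslant t\}$ is therefore finite. Hence this supremum is at most $Ct^{-k}$ for all $0<t\leqslant1$, with some integer $k\geqslant1$.

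Put $t:=\delta^{1/k}\geqslant\delta$. If $\mathrm{dist}(\theta_0,Z_1)\geqslant t$, then $F(\theta_0)\leqslant C/\delta$. The minimiser has Taylor remainder at most $C(1+F(\theta_0))\delta^{m+1}$, and so it satisfies (\ref{unif}). Otherwise, the $\delta$-ball about $\theta_0$ lies in the $2t$-ball about a point of $Z_1$. The induction hypothesis for $Z_1$, with $km$ in place of $m$, provides an approximation on that ball. Its error is at most $C(2t)^{km}=2^{km}C\delta^m$, and its norm is at most $C/(2t)\leqslant C/\delta$. This proves the claim.

We now glue the approximations for $Z=[-\pi,\pi]^d$. Let $r\geqslant b$, let $\mathcal G\subset\mT^d$ be the grid with spacing $2\pi/(r+1)$, and put
$$
\varphi(\theta):=c_r\prod_{\alpha=1}^d\Big|\frac{1+\re^{-i\theta_\alpha}}2\Big|^{2r}.
$$
The sum $\sum_{g\in\mathcal G}\varphi(\theta-g)$ is constant, because $\varphi_j=0$ for $|j|>r$. Choose $c_r$ so that the sum is $1$. Evaluation at $\theta=0$ shows that $c_r\leqslant1$, and hence $\varphi(\theta)\leqslant\re^{-r\delta^2/4}$ for $\delta\leqslant|\theta|\leqslant\pi$. Let $Q^g$ satisfy (\ref{unif}) at the point $g$ with $\delta:=r^{-1/3}$. Then $Q:=\sum_g\varphi(\cdot-g)Q^g$ belongs to $\cC_{r+b}\subset\cC_{2r}$, and
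$$
\|Q-S\|_\infty\leqslant Cr^{-m/3}+Cr^{d+1/3}\re^{-r^{1/3}/4}\leqslant Cr^{-m/3}.
$$

It remains to restore the CCRs. By (\ref{split}), the trigonometric polynomial $E:=i(\Theta-Q'')$ is Hermitian and satisfies $\|E\|_\infty\leqslant\|Q-S\|_\infty$. Thus $\eta:=\sum_{|e|\leqslant2r}\|E_e\|\leqslant Cr^{d-m/3}$. Furthermore, $\eta I+E\in\cC_{2r}$. Indeed, $\|E_0\|I+E_0\succcurlyeq0$, and each pair $\pm e\ne0$ is represented in (\ref{cone}) by placing
$$
\begin{bmatrix}\|E_e\|I&E_e\\E_e^*&\|E_e\|I\end{bmatrix}\succcurlyeq0
$$
at two points of the cube with difference $e$. Therefore, $S^{(r)}:=Q+\eta I+E$ is admissible, belongs to $\cC_{2r}$, and is within $Cr^{d-m/3}$ of $S$. Take $m\geqslant3(M+d)$, use the vacuum density $I+i\Theta$ for $r<b$, and apply (\ref{cont}).

(b) Suppose (\ref{LF2}) fails for some $\theta_0$ and $m$. We first show that, for some $K$ and all large $r$,
\begin{equation}\label{gap}
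\varepsilon(Q):=\max_{|e|\leqslant2r}\|Q_e-S_e\|\geqslant r^{-K},\qquad Q\in\cC_{2r}.
\end{equation}
The function
$$
f(t):=\min\big\{\|T^m_{\theta_0}(\widetilde Q-S)\|:\ \widetilde Q\in\cC_{2m},\ \Tr\widetilde Q_0\leqslant t\big\},\qquad t\geqslant1,
$$
is positive by compactness. It is also nonincreasing and semialgebraic, so that $f(t)\geqslant ct^{-k}$ for some $k$. Let $Q=VV^*\in\cC_{2r}$, with $V_j=0$ for $|j|>r$. We can assume that $\varepsilon(Q)\leqslant r^{-d}$, in which case $\|V\|_\infty\leqslant C$. By the Bernstein inequality, the derivatives of $V$ up to order $m$ are bounded by $Cr^m$. The truncation used for (\ref{LF2}) then gives $\widetilde Q\in\cC_{2m}$ with $T^m_{\theta_0}\widetilde Q=T^m_{\theta_0}Q$ and $\Tr\widetilde Q_0\leqslant Cr^{2m}$. Since the coefficients of $S$ decay exponentially,
$$
cr^{-2mk}\leqslant\|T^m_{\theta_0}(Q-S)\|\leqslant Cr^{m+d}\varepsilon(Q)+C\re^{-cr},
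$$
which proves (\ref{gap}).

Now fix $\eta>0$, on which the constants may depend. Suppose $N>4r$ and a state $\rho$ of range $r$ satisfies $D(\rho,\rho_N)\leqslant1-\eta$. As the moments of $\rho$ are not controlled, let $y_j$ be obtained by clipping each entry of $x_j$ to $[-T,T]$, where $T:=N^{1/8}$. Consider the Hermitian and anti-Hermitian parts of the entries of
$$
O_e:=N^{-d}\sum_jy_{j+e}y_j^\rT,\qquad|e|\leqslant2r.
$$
In the state $\rho$, summands at distance greater than $6r$ are uncorrelated. The variances are therefore at most $CT^4(r/N)^d$.

In the state $\rho_N$, clipping is negligible. Indeed, any two entries $x,\tilde x$ and their clipped versions satisfy
$$
|y-x|\leqslant T^{-s}|x|^{s+1},\qquad y\tilde y-x\tilde x=y(\tilde y-\tilde x)+(y-x)\tilde x
$$
for every $s\geqslant1$. Gaussian moments are bounded uniformly in $N$. Taking $s$ large shows that $y-x$ and $y\tilde y-x\tilde x$ are $O(N^{-d})$ in the seminorm $(\bE\,\xi^\dagger\xi)^{1/2}$. By the Wick formula and the summability of the $S_j$, the variances in $\rho_N$ are $O(N^{-d})$, and the mean of $O_e$ is $S_e+O(N^{-d})$. Hence (\ref{cheb}) gives
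$$
\|\bE_\rho O_e-S_e\|\leqslant CT^2(r/N)^{d/2}.
$$

Let $\mu_j:=\bE_\rho y_j$. The observable $N^{-d}\sum_j\mu_j^\rT y_j$ has mean zero in $\rho_N$ by symmetry. By the same estimates, its variance in both states is at most $CT^4(r/N)^d$. Thus (\ref{cheb}) also gives $N^{-d}\sum_j\|\mu_j\|^2\leqslant CT^2(r/N)^{d/2}$. Applying (\ref{gap}) to the function $Q$ in (\ref{avg}), we obtain
$$
r^{-K}\leqslant CT^2(r/N)^{d/2}\leqslant Cr^{d/2}N^{-1/4}.
$$
This is false for $r=\lfloor N^\gamma\rfloor$ and large $N$ if $0<\gamma<1/(4K+2d)$. Since $\eta$ was arbitrary, (b) follows.

Finally, (a) implies that $\Delta_N(\lfloor N^\gamma\rfloor)\to0$ for every $\gamma>0$. Letting $\gamma$ decrease to zero slowly enough, and using (b) for the converse, proves the last assertion.
\end{proof}

Thus, whenever subpolynomial range suffices, the approximating states can be taken to be steady states of linear networks. If $S=VV^*$ with $V$ analytic, as for the states in Theorem~\ref{th:lin}, then range $O(\log N)$ suffices. In that case the gluing step is replaced with truncation of the Fourier series of $V$, whose error is exponentially small.

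If the rank of $S$ is constant near $\theta_0$, then $\sqrt S$ is analytic there and (\ref{LF}) holds. An obstruction can therefore occur only at wave vectors where the rank drops. In particular, there is none for pure states, for which the rank is $\nu$ everywhere.

\section{Lattices of dimension three and higher}\label{sec:3d}

Let $G\succcurlyeq0$ be a $(\nu\times\nu)$-matrix trigonometric polynomial. Consider the zero-mean Gaussian states with
\begin{equation}\label{occ}
\bE(a_ja_k^\rT)=0,\qquad\bE(a_j^\#a_k^\rT)=\sum_lG_{j-k+Nl}.
\end{equation}
They are obtained by displacing the vacuum by a circular complex Gaussian field, and their spectral density $S$ is an admissible trigonometric polynomial. The matrix $G(\theta)$ describes the occupation of the modes with wave vector $\theta$.

\begin{thm}\label{th:sharp}
Suppose $G(\theta)\succ0$ on $\mT^d\setminus\{0\}$ and $G(\theta)=g(\theta)+O(|\theta|^{2\ell+1})$, where $g$ is a homogeneous matrix polynomial of degree $2\ell\geqslant2$. Suppose $g\succ0$ on $\mR^d\setminus\{0\}$, and $g\ne VV^*$ for every homogeneous matrix polynomial $V$ of degree $\ell$. Then, for the states (\ref{occ}) and all $N,r\geqslant1$,
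\begin{equation}\label{sharp}
1-\frac C\lambda\leqslant\Delta_N(r)\leqslant C\sqrt\lambda,\qquad\lambda:=\frac{N^d}{r^{d+2\ell}}.
\end{equation}
\end{thm}

\begin{proof}
\emph{Upper bound.} If $2r\geqslant N$, then every state has range $r$, so let $2r<N$. Put $V:=\sqrt G$. For small $t$, the functions $t^{-2\ell}G(t\theta)$ are uniformly positive definite on $\frac14\leqslant|\theta|\leqslant4$, with uniformly bounded derivatives of each order. Hence the derivatives of $V$ of order $k$ are $O(|\theta|^{\ell-k})$. In a smooth dyadic decomposition about zero, the piece of $V$ at scale $t$ has coefficients at most $Ct^{d+\ell}\min(1,(t|j|)^{-d-\ell-1})$, by integration by parts. Summation over the scales gives
$$
\|V_j\|\leqslant C(1+|j|)^{-d-\ell}.
$$
Let $U$ be the part of the Fourier series of $V$ with $|j|\leqslant r$. It is bounded uniformly in $r$. For $|j|\leqslant N/2$, the aliased coefficients satisfy $\sum_{l\ne0}\|V_{j+Nl}\|\leqslant CN^{-d-\ell}$. The discrete Parseval identity on the grid $\mathcal G$ of spacing $2\pi/N$ therefore gives
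\begin{equation}\label{pars}
\sum_{\theta\in\mathcal G}\|V(\theta)-U(\theta)\|^2\leqslant CN^d(r^{-d-2\ell}+N^{-d-2\ell})\leqslant C\lambda.
\end{equation}

The state $\rho$ with occupation $UU^*$ has range $r$. It is obtained by adding $\sum_k\overline{U_k}\zeta_{j-k}$ to the annihilation operators of the vacuum, where the $\zeta_u$ are independent standard complex Gaussian vectors. In the spatial Fourier modes, both $\rho$ and $\rho_N$ are tensor products over $\mathcal G$. For a square matrix $X$, the singular value decomposition shows that the $\nu$-mode state with occupation $XX^*$ has the purification
$$
\Psi_X:=\det(I-ZZ^*)^{1/2}\exp(a^\dagger\overline Z\tilde a^\#)|0\rangle,\qquad Z:=(I+XX^*)^{-1/2}X,
$$
where $\tilde a$ consists of $\nu$ auxiliary modes. The map $X\mapsto\Psi_X$ is smooth, and hence Lipschitz on bounded sets. Together with (\ref{pars}), this yields
$$
D(\rho,\rho_N)^2\leqslant1-\prod_{\theta\in\mathcal G}|\langle\Psi_{U(\theta)},\Psi_{V(\theta)}\rangle|^2
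\leqslant\sum_{\theta\in\mathcal G}\|\Psi_{U(\theta)}-\Psi_{V(\theta)}\|^2\leqslant C\lambda.
$$

\emph{Lower bound.} We pass to wave packets of width comparable to $r$. On this scale the preparation has bounded range, the packets are almost empty, and the form $g$ is retained. Let $h:=\max(r,h_0)$ and $p:=\ell+1$. Here $h_0$ is a large fixed integer, such that in particular $G_j=0$ for $|j|\geqslant h_0$. Define
$$
\phi(\theta):=c_h\prod_{\alpha=1}^d\Big(\frac1h\sum_{t=0}^{h-1}\re^{-it\theta_\alpha}\Big)^p,\qquad\sum_j\phi_j^2=1,\qquad c_h>0.
$$
The numbers $\phi_j/c_h$ form a probability distribution on $[0,ph)^d$ and do not exceed $h^{-d}$. Hence $1\leqslant c_h^2h^{-d}\leqslant p^d$, and $\tau:=c_h^2h^{-d-2\ell}$ is comparable to $h^{-2\ell}$. Put
$$
\beta_k:=\sum_j\phi_{j-hk}a_j,\qquad k\in\{0,\dots,L-1\}^d,\qquad L:=\lfloor N/h\rfloor-p-1.
$$
We can assume that $L$ exceeds a large constant $L_0$, since otherwise $\lambda$ is bounded and the lower bound is trivial. Then $L^d\tau$ is comparable to $\lambda$. By the choice of $L$, the $h$-neighbourhoods of the packets do not overlap across the periodic boundary.

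In the state $\rho_N$, the substitution $\theta=\omega/h$ gives
$$
\frac1\tau\bE(\beta_{k+e}^\#\beta_k^\rT)=\frac1{(2\pi)^d}\int_{|\omega|\leqslant\pi h}\re^{ie\cdot\omega}
\prod_\alpha\Big(\frac{\sin(\omega_\alpha/2)}{h\sin(\omega_\alpha/2h)}\Big)^{2p}h^{2\ell}G(\omega/h)\rd\omega.
$$
This vanishes for $|e|>p$, because $G$ has finite range. The integrand is bounded by $C\prod_\alpha(1+|\omega_\alpha|)^{-2}$. By dominated convergence, the integrals tend, as $h\to\infty$, to the coefficients $H_e$ of the trigonometric polynomial
$$
H(\theta)=\sum_{l\in\mZ^d}s(\theta+2\pi l)g(\theta+2\pi l),\qquad
s(\omega):=\prod_\alpha\Big(\frac{\sin(\omega_\alpha/2)}{\omega_\alpha/2}\Big)^{2p}.
$$
The terms with $l\ne0$ add up to $O(|\theta|^{2p})$, so that $H=g+O(|\theta|^{2\ell+2})$. In any factorization $H=YY^*$ with $Y$ a trigonometric polynomial, $Y$ would be $O(|\theta|^\ell)$, and its Taylor term of degree $\ell$ would factorize $g$. Hence $H\notin\cC_{p+1}$.

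Separate $H$ from this closed cone by a linear functional, add a small multiple of $\Tr Q_0$ to the functional, and rescale. This gives matrices $M_e=M_{-e}^*$, which vanish for $|e|>p+1$ and do not depend on $h$, such that
\begin{equation}\label{wit}
\sum_e\Tr(M_e^\rT H_e)<0,\qquad\sum_e\Tr(M_e^\rT Q_e)\geqslant\Tr Q_0\quad\text{for }Q\in\cC_{p+1}.
\end{equation}

Each entry $\beta$ of $\beta_k$ is a normalised annihilation operator. Replace it with the contraction $\sigma:=(\beta\beta^\dagger)^{-1/2}\beta$, which is the phase operator of \cite{SG}, and call the resulting vector $\sigma_k$. In the number basis, $(\beta-\sigma)^\dagger(\beta-\sigma)\leqslant\beta^{\dagger2}\beta^2$. The right-hand side has mean $2(\bE\beta^\dagger\beta)^2=O(\tau^2)$ in $\rho_N$. By the Cauchy--Schwarz inequality, the replacement changes $\bE(\beta_{k+e}^\#\beta_k^\rT)$ by $O(\tau^{3/2})$. Consequently, for large $h_0$ and $L_0$, the bounded observable
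$$
W:=\sum_{k,k'}\sigma_k^\dagger M_{k-k'}\sigma_{k'}
$$
satisfies
\begin{equation}\label{Wt}
\bE_{\rho_N}W\leqslant-2\kappa\lambda
\end{equation}
with a constant $\kappa>0$.

Now let $\rho$ have range $r$. In both $\rho$ and $\rho_N$, each term of $W$ is correlated with a bounded number of other terms. For any two entries $\sigma,\tilde\sigma$, the product $\xi:=\sigma^\dagger\tilde\sigma$ satisfies $\xi^\dagger\xi\leqslant\tilde\sigma^\dagger\tilde\sigma$. Therefore,
\begin{equation}\label{Wv}
\mathrm{Var}_{\rho_N}W\leqslant C\lambda,\qquad\mathrm{Var}_\rho W\leqslant Cm,\qquad m:=\sum_k\bE_\rho(\sigma_k^\dagger\sigma_k).
\end{equation}
The operators in $\sigma_k$ act on the factors $u\in hk+[-h,(p+1)h)^d$. For a given $u$, the corresponding indices $k$ lie in a translate of $\{0,\dots,p+1\}^d$. Thus (\ref{wit}) applies, through (\ref{cone}), to each summand of Lemma~\ref{lem:cov}. With $\mu_k:=\bE_\rho\sigma_k$ and $\mu:=\sum_k\|\mu_k\|^2$, the covariances contribute at least $m-\mu$ to $\bE_\rho W$, and the means contribute at least $-C\mu$. Hence, for a constant $K$,
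\begin{equation}\label{Wr}
\bE_\rho W\geqslant m-K\mu.
\end{equation}

If $K\mu\leqslant\kappa\lambda$, then the means of $W$ differ by at least $m+\kappa\lambda$. In this case (\ref{cheb}) and (\ref{Wv}) give $1-D(\rho,\rho_N)\leqslant C/\lambda$. If $K\mu>\kappa\lambda$, use the observable $\sum_k(\mu_k^*\sigma_k+\sigma_k^\dagger\mu_k)$ instead. Its mean is $2\mu$ in $\rho$ and is zero in the phase invariant state $\rho_N$. Its variance is at most $C\mu$ in both states. Then (\ref{cheb}) gives $1-D(\rho,\rho_N)\leqslant C/\mu\leqslant C/\lambda$.
\end{proof}

The hypotheses can be met for every $d\geqslant3$ and $\ell\geqslant1$, with $\nu=3$. Put $\delta_\alpha:=\re^{i\theta_\alpha}-1$ and $\delta:=(\delta_1,\delta_2,\delta_3)^\rT$. With $\alpha-1$ understood cyclically in $\{1,2,3\}$, let
\begin{equation}\label{ex}
G^0:=\mathop{\mathrm{diag}}_{1\leqslant\alpha\leqslant3}\big(2|\delta_\alpha|^2+|\delta_{\alpha-1}|^2\big)-\delta\delta^*,\qquad
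G:=|\delta_1|^{2\ell-2}G^0+\varepsilon\Big(\sum_{\alpha=1}^d|\delta_\alpha|^2\Big)^\ell I_3.
\end{equation}
When $\delta_1\delta_2\delta_3\ne0$, the inequality $G^0\succcurlyeq0$ is equivalent to $\sum_\alpha(2+t_\alpha)^{-1}\leqslant1$, where $t_\alpha:=|\delta_{\alpha-1}/\delta_\alpha|^2$. Since $t_1t_2t_3=1$, this reduces to $t_1t_2+t_2t_3+t_3t_1\geqslant3$, which is the inequality of arithmetic and geometric means. By continuity, $G^0\succcurlyeq0$ everywhere. Both positivity hypotheses of Theorem~\ref{th:sharp} follow for $\varepsilon>0$.

The leading term $g^0$ of $G^0$ defines the Choi--Lam form \cite{CL} of $\theta,v\in\mR^3$:
$$
v^\rT g^0(\theta)v=\sum_\alpha(\theta_\alpha^2+\theta_{\alpha-1}^2)v_\alpha^2-2\sum_{\alpha<\alpha'}\theta_\alpha\theta_{\alpha'}v_\alpha v_{\alpha'}.
$$
Let $\ell=1$ and set $\theta_\alpha=0$ for $\alpha>3$. A factorization of $g$ would make $v^\rT gv$ a sum of squares of real bilinear forms. Define a linear functional by assigning $1$ to the monomials $\theta_\alpha\theta_{\alpha'}v_\alpha v_{\alpha'}$ (including $\alpha=\alpha'$), $\frac12$ to $\theta_{\alpha-1}^2v_\alpha^2$, $2$ to $\theta_\alpha^2v_{\alpha-1}^2$, and $0$ to all others. Its value on $(\sum c_{\alpha\alpha'}\theta_\alpha v_{\alpha'})^2$ is
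$$
\Big(\sum_\alpha c_{\alpha\alpha}\Big)^2+\frac12\sum_\alpha(c_{\alpha-1,\alpha}+2c_{\alpha,\alpha-1})^2\geqslant0,
$$
whereas its value on $v^\rT gv$ is $\frac32(7\varepsilon-1)$. Thus $g$ has no factorization for $0\leqslant\varepsilon<\frac17$.

For $\ell>1$, a factor of $\theta_1^{2\ell-2}g^0$ would be divisible by $\theta_1^{\ell-1}$ and would yield a factor of $g^0$. The cone of forms of degree $2\ell$ which have a factorization is closed, since the integral of $\Tr VV^*$ over the unit sphere bounds the Gram matrix of the coefficients of $V$. Hence (\ref{ex}) satisfies all the hypotheses for sufficiently small $\varepsilon>0$.

In the spirit of \cite{CP}, we say that two admissible densities are in the same \emph{phase} if circuits of depth $N^{o(1)}$ convert their states into each other with trace distance error tending to zero.

\begin{thm}\label{th:phase}
For $d\leqslant2$, every admissible $S$ is locally factorable and lies in the phase of the vacuum. For $d\geqslant3$, the states (\ref{ex}) with $\ell=1,2,\ldots$ and sufficiently small $\varepsilon=\varepsilon_\ell>0$ lie in pairwise different phases, none of which contains the vacuum. They are not steady states of stable networks (\ref{qsde}), even with auxiliary modes.
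\end{thm}

\begin{proof}
Let $d\leqslant2$, and fix $\theta_0$ and $m$. Choose a Hermitian trigonometric polynomial $Q$ with $Q-S=O(|\theta-\theta_0|^{2m+2})$. For large $K$,
$$
Q+K\Big(\sum_\alpha|\re^{i\theta_\alpha}-\re^{i\theta_{0\alpha}}|^2\Big)^{m+1}I\succcurlyeq S\succcurlyeq0
$$
on the whole torus. Applying (F2) to the left-hand side gives (\ref{LF}). By Theorem~\ref{th:crit} and Lemma~\ref{lem:circ}, the state is reached from the vacuum in depth $N^{o(1)}$. The reverse conversion is an on-site reset.

Let $d\geqslant3$ and $\ell<\ell'$, and choose $\gamma$ strictly between $d/(d+2\ell')$ and $d/(d+2\ell)$. By (\ref{sharp}), the state with index $\ell'$ is approximated with vanishing error by states of range $\lfloor N^\gamma\rfloor$. The same is true of the vacuum. By Lemma~\ref{lem:circ}, a conversion of either of them to the state with index $\ell$ would approximate the latter at range $N^\gamma+N^{o(1)}$. This contradicts (\ref{sharp}). Finally, the states (\ref{ex}) are not locally factorable by Theorem~\ref{th:crit}, whereas all the states in Theorem~\ref{th:lin} are.
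\end{proof}

\section{Fermionic lattices}\label{sec:fermi}

The bosonic states (\ref{occ}) are mixtures of coherent product states, so the exclusion of shared randomness in Theorem~\ref{th:sharp} is essential. For fermions it can be dropped.

Let the entries of $a_j$ satisfy the canonical anticommutation relations. In a fermionic preparation of range $r$, the spaces $\fK_u$ are graded by parity and each $\psi_u$ has definite parity. The entries of $a_j$ are represented by odd operators which belong to the factors $|u-j|\leqslant r$ of the graded tensor product. This includes circuits of parity preserving gates with arbitrary interactions.

\begin{thm}
Suppose $G$ satisfies the hypotheses of Theorem~\ref{th:sharp} and $G\preccurlyeq I$, as does a small positive multiple of (\ref{ex}). Let $\rho_N$ be the quasifree fermionic state with the moments (\ref{occ}). Then every mixture $\rho$ of fermionic states of range $r$ satisfies
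$$
D(\rho,\rho_N)\geqslant1-Cr^{d+2\ell}N^{-d}.
$$
\end{thm}

\begin{proof}
Follow the proof of the lower bound in Theorem~\ref{th:sharp} with $\sigma_k:=\beta_k$, whose entries are already contractions. Lemma~\ref{lem:cov} remains valid, because the parity operators of the factors outside $U_s$ act on the $\psi_u$ as signs. The terms of $W$ are even, so distant terms are again uncorrelated. Thus (\ref{Wt})--(\ref{Wr}) hold for each state of range $r$, and $\mu=0$ by parity.

By the Chebyshev inequality, the event $W\leqslant-\kappa\lambda$ has probability at least $1-C/\lambda$ in $\rho_N$. In each state of range $r$, its probability is at most $Cm/(m+\kappa\lambda)^2\leqslant C/\lambda$. The event does not depend on the preparation, and so the latter bound also holds for mixtures.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{ANDC} J.\,\AA berg, R.\,Nery, C.\,Duarte, and R.\,Chaves, Semidefinite tests for quantum network topologies, \emph{Phys. Rev. Lett.}, vol. 125, 2020, 110505.
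\bibitem{ANW} P.\,Arrighi, V.\,Nesme, and R.\,Werner, Unitarity plus causality implies localizability, \emph{J. Comput. Syst. Sci.}, vol. 77, 2011, pp. 372--378.
\bibitem{BHV} S.\,Bravyi, M.B.\,Hastings, and F.\,Verstraete, Lieb--Robinson bounds and the generation of correlations and topological quantum order, \emph{Phys. Rev. Lett.}, vol. 97, 2006, 050401.
\bibitem{CPSS} M.\,Charina, M.\,Putinar, C.\,Scheiderer, and J.\,St\"ockler, An algebraic perspective on multivariate tight wavelet frames, \emph{Constr. Approx.}, vol. 38, 2013, pp. 253--276.
\bibitem{CL} M.-D.\,Choi and T.-Y.\,Lam, Extremal positive semidefinite forms, \emph{Math. Ann.}, vol. 231, 1977, pp. 1--18.
\bibitem{CP} A.\,Coser and D.\,P\'erez-Garc\'ia, Classification of phases for mixed states via fast dissipative evolution, \emph{Quantum}, vol. 3, 2019, 174.
\bibitem{DM} L.\,van den Dries and C.\,Miller, Geometric categories and o-minimal structures, \emph{Duke Math. J.}, vol. 84, 1996, pp. 497--540.
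\bibitem{D04} M.A.\,Dritschel, On factorization of trigonometric polynomials, \emph{Integral Equations Operator Theory}, vol. 49, 2004, pp. 11--42.
\bibitem{D18} M.A.\,Dritschel, Factoring non-negative operator valued trigonometric polynomials in two variables, arXiv:1811.06005.
\bibitem{DKMV} M.A.\,Dritschel, I.\,Klep, S.\,McCullough, and J.\,Vol\v{c}i\v{c}, Addendum to ``Factoring non-negative operator valued trigonometric polynomials in two variables'', arXiv:2608.23073.
\bibitem{GJ} J.\,Gough and M.R.\,James, The series product and its application to quantum feedforward and feedback networks, \emph{IEEE Trans. Automat. Contr.}, vol. 54, 2009, pp. 2530--2544.
\bibitem{JNP} M.R.\,James, H.I.\,Nurdin, and I.R.\,Petersen, $H^\infty$ control of linear quantum stochastic systems, \emph{IEEE Trans. Automat. Contr.}, vol. 53, 2008, pp. 1787--1803.
\bibitem{KPACG} A.\,Kela, K.\,von Prillwitz, J.\,\AA berg, R.\,Chaves, and D.\,Gross, Semidefinite tests for latent causal structures, \emph{IEEE Trans. Inform. Theory}, vol. 66, 2020, pp. 339--349.
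\bibitem{KY} K.\,Koga and N.\,Yamamoto, Dissipation-induced pure Gaussian state, \emph{Phys. Rev. A}, vol. 85, 2012, 022103.
\bibitem{MWPY} S.\,Ma, M.J.\,Woolley, I.R.\,Petersen, and N.\,Yamamoto, Cascade and locally dissipative realizations of linear quantum systems for pure Gaussian state covariance assignment, arXiv:1604.03182.
\bibitem{S00} C.\,Scheiderer, Sums of squares of regular functions on real algebraic varieties, \emph{Trans. Amer. Math. Soc.}, vol. 352, 2000, pp. 1039--1069.
\bibitem{S06} C.\,Scheiderer, Sums of squares on real algebraic surfaces, \emph{Manuscripta Math.}, vol. 119, 2006, pp. 395--410.
\bibitem{SWC} N.\,Schuch, M.M.\,Wolf, and J.I.\,Cirac, Gaussian matrix product states, arXiv:1201.3945.
\bibitem{SVP} A.Kh.\,Sichani, I.G.\,Vladimirov, and I.R.\,Petersen, Decentralized coherent quantum control design for translation invariant linear quantum stochastic networks with direct coupling, arXiv:1509.02228.
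\bibitem{SG} L.\,Susskind and J.\,Glogower, Quantum mechanical phase and time operator, \emph{Physics}, vol. 1, 1964, pp. 49--61.
\bibitem{VWC} F.\,Verstraete, M.M.\,Wolf, and J.I.\,Cirac, Quantum computation and quantum-state engineering driven by dissipation, \emph{Nature Physics}, vol. 5, 2009, pp. 633--636.
\bibitem{VP14} I.G.\,Vladimirov and I.R.\,Petersen, Physical realizability and mean square performance of translation invariant networks of interacting linear quantum stochastic systems, arXiv:1401.3717.
\bibitem{VP22} I.G.\,Vladimirov and I.R.\,Petersen, Infinite-horizon risk-sensitive performance criteria for translation invariant networks of linear quantum stochastic systems, arXiv:2202.02261.
\bibitem{W} H.\,Watanabe, Gibbs-state phases beyond microscopic symmetry breaking: a phase invariant for the 3D toric code, arXiv:2607.00134.
\bibitem{XMCW} G.\,Xun, R.\,Masaoka, W.\,Cao, and H.\,Watanabe, Local-channel inequivalence within analytic symmetry-broken phases, arXiv:2611.26139.
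\bibitem{ZB} Y.\,Zhang and T.\,Barthel, Criticality and phase classification for quadratic open quantum many-body systems, arXiv:2204.05346.
\end{thebibliography}

\end{document}
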